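\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{A Short Proof of the Optimal Uniform Convergence Rate for Spline and Wavelet Series Estimators Under Weak Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We give a short, elementary proof of the theorem of \citet{CC} that spline and wavelet least squares estimators converge in sup norm at the optimal rate $(n/\log n)^{-p/(2p+d)}$ when the regressors are $\beta$-mixing and the errors are martingale differences with $2+d/p$ moments. One scalar inequality, proved here in a few lines, controls both the regressors and the errors. The proof uses no random matrix theory, coupling or covering argument, and it quotes no concentration inequality or projection bound. It also gives more: the three dependence regimes of the original theorem are replaced by the single weaker condition $\beta(q)=o(q^{-d/(2p)})$, and the restriction $p>d/2$ for dependent data disappears.

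\bigskip
\noindent\textbf{JEL Classification:} C14, C32

\medskip
\noindent\textbf{Keywords:} Series regression; Sup-norm rates; Absolute regularity; Heavy tails; Splines; Wavelets
\end{abstract}

\section{Introduction}

Consider observations $(X_i,Y_i)\in\mathbb R^d\times\mathbb R$, $i=1,\dots,n$, generated by
\begin{equation}
Y_i=h_0(X_i)+\epsilon_i,\qquad E[\epsilon_i|X_i]=0,
\end{equation}
where the unknown function $h_0$ has H\"older smoothness $p>0$. The best possible sup-norm rate for estimating $h_0$ from a random sample is $(n/\log n)^{-p/(2p+d)}$ \citep{Stone}. The main theorem of \citet[Theorem 2.1]{CC} says that series least squares (LS) with splines or wavelets achieves this rate, even with $\beta$-mixing regressors and heavy-tailed martingale difference errors. This paper gives a simpler proof of that theorem.

The original proof has three parts. The Gram matrix is controlled by combining the matrix inequality of \citet{Tropp} with the coupling of \citet{Berbee}. The variance term is controlled by covering the domain with a fine grid and by truncating and recentering the errors, followed by Bernstein's inequality for i.i.d.\ data and the inequality of \citet{Freedman} for dependent data. The bias term is controlled through the sup norm of the empirical projection, which is bounded by adapting a theorem of \citet{Huang} for splines and by a separate argument, based on \citet{DMS}, for wavelets.

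Our proof solves the normal equations in the $\ell^\infty$ norm. Since the basis is local, this only requires bounds on the maxima of polynomially many scalar sums. All of these bounds come from
\begin{equation}\label{e-key}
\exp\big(u\,1\{u\le 1\}\big)\le 1+u+u^2\qquad\text{for all }u\in\mathbb R .
\end{equation}
Applied to the errors, scaled by the target rate, (\ref{e-key}) handles heavy tails and martingale dependence together. Applied to the regressors along arithmetic progressions of time indices, it handles mixing. The same argument covers splines and wavelets, and independent and dependent data. The only results we quote are textbook properties of the two bases under Lebesgue measure.

For i.i.d.\ data, the optimal rate was also obtained by \citet{BCCK} and by \citet{CFF}. The second of these papers is the closest to ours in method, and the use of an $\ell^\infty$ bound on the inverse Gram matrix is taken from it; see \citet{ZSW} for univariate splines and \citet{CFS} for M-estimators. Recent related work includes \citet{CMU} and \citet{LZ} on uniform inference for sieve estimators with time series data, and \citet{Peng} on sup-norm rates for general LS estimators with i.i.d.\ data. Our three lemmas are simple forms of known devices, and their sources are given where they are stated. The contribution is to show that they suffice for the whole theorem, under a weaker mixing condition. We do not revisit the results of \citet{CC} on non-local bases, on asymptotic normality or on random matrices.

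Section \ref{s-main} states the theorem and compares its proof with earlier ones. Sections \ref{s-max} and \ref{s-stable} state the three lemmas, and Section \ref{s-sieve} recalls the two sieves. Section \ref{s-proofs} contains the proofs.

\paragraph{Notation:} We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The norm $\|\cdot\|_{\ell^\infty}$ is the largest absolute entry of a vector and the largest absolute row sum of a matrix. For a function $f$, put $\|f\|_\infty=\sup_{x\in\mathcal D}|f(x)|$ with $\mathcal D=[0,1]^d$, and put $P_nf=n^{-1}\sum_{i=1}^nf(X_i)$ and $Pf=E[f(X_1)]$. The relation $\lesssim$ is an inequality up to a constant that does not depend on $n$ or on the sieve dimension $K$, and $\asymp$ means that it holds in both directions. ``With probability approaching one'' is abbreviated wpa1.

\section{Uniform Convergence Rates}\label{s-main}

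\subsection{Estimator and assumptions}

Let $b(x)$ be a vector of $K$ basis functions that vanish outside $\mathcal D$. With $B=(b(X_1),\dots,b(X_n))'$ and $Y=(Y_1,\dots,Y_n)'$, the series LS estimator is
\[
\widehat h(x)=b(x)'(B'B)^-B'Y ,
\]
where $^-$ is the Moore--Penrose inverse. The regressors may take values outside $\mathcal D$.

\begin{assumption}\label{a-x}
The process $\{X_i\}_{i\in\mathbb Z}$ is strictly stationary, and on $\mathcal D$ the density of $X_i$ lies between two positive constants.
\end{assumption}

\begin{assumption}\label{a-e}
With $\mathcal F_{i-1}=\sigma(X_i,\epsilon_{i-1},X_{i-1},\dots)$: (i) $E[\epsilon_i|\mathcal F_{i-1}]=0$, (ii) $E[\epsilon_i^2|\mathcal F_{i-1}]\le\sigma^2$ for a constant $\sigma^2$, and (iii) $\sup_iE[|\epsilon_i|^{2+d/p}]<\infty$.
\end{assumption}

\begin{assumption}\label{a-h}
On $\mathcal D$, the function $h_0$ lies in the H\"older space $\Lambda^p(\mathcal D)$, where $p>0$.
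\end{assumption}

\begin{assumption}\label{a-b}
The span of $b$ is a tensor-product space on $\mathcal D$, either of splines of degree $s$ with bounded mesh ratio or of Cohen--Daubechies--Vial wavelets of regularity $s$, where $s>\max\{p,1\}$.
\end{assumption}

When $B'B$ is invertible, $\widehat h$ depends only on the span of $b$. We will show that $B'B$ is invertible wpa1, so we are free to choose the basis. We use tensor products of B-splines or of wavelet scaling functions, indexed by $k\in\{1,\dots,m\}^d$ with $K=m^d$. Assumptions \ref{a-h} and \ref{a-b} enter only through three standard properties, recalled in Section \ref{s-sieve}:
\begin{itemize}
\item[(S1)] $|b_k|\le1$ and $\int|b_k(x)|\,dx\lesssim1/K$ uniformly in $k$, and there is a fixed integer $L$ such that $b_jb_k\equiv0$ whenever $\|j-k\|_{\ell^\infty}>L$.
\item[(S2)] The eigenvalues of $K\int b(x)b(x)'dx$ lie between two positive constants.
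\item[(S3)] $\|h_0-b'c\|_\infty\lesssim K^{-p/d}$ for some $c\in\mathbb R^K$.
\end{itemize}

\subsection{Attainability of the optimal rate}

Let $\beta(q)$ be the $\beta$-mixing coefficient of $\{X_i\}$ at lag $q$, defined in Section \ref{s-mix}.

\begin{theorem}\label{t-main}
Suppose that Assumptions \ref{a-x}--\ref{a-b} hold and that
\begin{equation}\label{e-mix}
\beta(q)=o(q^{-d/(2p)})\qquad\text{as }q\to\infty .
\end{equation}
Then the choice $K\asymp(n/\log n)^{d/(2p+d)}$ gives
\[
\|\widehat h-h_0\|_\infty=O_p\big((n/\log n)^{-p/(2p+d)}\big).
\]
\end{theorem}

\begin{remark}
Theorem \ref{t-main} contains Theorem 2.1 of \citet{CC}. The conclusions are the same, because their weighted sup norm is the supremum over $\mathcal D$. Their hypotheses imply Assumptions \ref{a-x}--\ref{a-b}; in particular, their errors are strictly stationary with $2+\delta$ moments for some $\delta\ge d/p$. Each of their three cases implies (\ref{e-mix}):
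\begin{itemize}
\item[(a)] The data are i.i.d. Then $\beta(q)=0$ for $q\ge1$.
\item[(b)] $\beta(q)$ decays exponentially and $d<2p$. Then (\ref{e-mix}) holds, and $d<2p$ is not needed.
\item[(c)] $\beta(q)=o(q^{-\gamma})$ with $\gamma>1$ and $(2+\gamma)d<2\gamma p$. Here $d\le2\gamma p$ already gives (\ref{e-mix}), and $\gamma>1$ is not needed.
\end{itemize}
\end{remark}

\textbf{Discussion of closely related results.} With dependent data, the inverse Gram matrix is a function of the whole sample and spoils the martingale structure of the variance term. \citet{CC} replace it by its population counterpart and bound the difference in Euclidean norm. That step costs a factor $\sqrt K$ and is the source of their condition $d<2p$. An $\ell^\infty$ bound on the inverse separates it from the martingale sums on each sample path, at no such cost. The same bound controls the bias and makes a covering of $\mathcal D$ unnecessary.

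\citet{CFF} prove a bound of this kind for i.i.d.\ data. Extending their approach to the present setting with the usual tools would still call for a Bernstein inequality, a coupling, and a martingale tail bound for recentered truncated errors. Lemmas \ref{l-max} and \ref{l-mix}, both proved from first principles, take the place of all three.

\section{Useful maximal inequalities}\label{s-max}

\subsection{An inequality for adapted sequences}

\begin{lemma}\label{l-max}
Let $\{\mathcal G_i\}_{i=0}^n$ be a filtration. For $1\le i\le n$ and $1\le k\le N$, let $u_{ik}$ be square integrable and $\mathcal G_i$-measurable. Then
\[
E\Big[\max_{k\le N}\sum_{i=1}^n\Big(u_{ik}1\{u_{ik}\le1\}-E[u_{ik}+u_{ik}^2|\mathcal G_{i-1}]\Big)\Big]\le\log N .
\]
\end{lemma}

The variables need be neither bounded nor centered. The proof is the usual exponential supermartingale argument \citep{Freedman,BLLRS}. One-sided truncation goes back to \citet{FN}, and \citet{Catoni} treats heavy tails with inequalities of the same type as (\ref{e-key}).

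\subsection{An inequality for mixing sequences}\label{s-mix}

For a strictly stationary process $\{X_i\}$, let $\mathcal A_i=\sigma(X_j:j\le i)$ and
\[
\beta(q)=\frac12\sup\sum_{j,l}|\mathbb P(U_j\cap V_l)-\mathbb P(U_j)\mathbb P(V_l)| ,
\]
where $\{U_j\}\subset\mathcal A_0$ and $\{V_l\}\subset\sigma(X_i:i\ge q)$ range over finite partitions of the sample space. In particular, if $F$ is $\mathcal A_{i-q}$-measurable and takes finitely many values, then the joint law of $(F,X_i)$ minus the product of its marginals is a signed measure of total variation norm at most $2\beta(q)$.

\begin{lemma}\label{l-mix}
Let $\{X_i\}$ be strictly stationary and let $\mathcal H$ be a set of at most $N$ measurable functions with values in $[-1,1]$. For every integer $q\ge1$ and every $t\in(0,1]$,
\[
E\Big[\max_{f\in\mathcal H}|P_nf-Pf|\Big]\le\frac{q\log(2N)}{tn}+t\max_{f\in\mathcal H}Pf^2+4\beta(q).
\]
\end{lemma}

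The idea of conditioning on the past at lag $q$ and splitting a sum into $q$ interleaved martingales is borrowed from \citet{AD}.

\section{Sup-norm stability of the inverse Gram matrix}\label{s-stable}

\begin{lemma}\label{l-inv}
Let $G$ be a symmetric matrix indexed by a finite subset of $\mathbb Z^d$, and let $L$ be an integer such that $G_{jk}=0$ whenever $\|j-k\|_{\ell^\infty}>L$. If the eigenvalues of $G$ lie in $[a,A]$, where $0<a<A$, then
\[
\|G^{-1}\|_{\ell^\infty}\le\frac1A\sum_{l=0}^\infty(2Ll+1)^{d/2}\Big(1-\frac aA\Big)^l<\infty .
\]
\end{lemma}

The bound does not depend on the size of $G$. Approximating the inverse of a band matrix by polynomials in that matrix is the method of \citet{DMS}. \citet{CFF} apply it, with a Neumann series, to multivariate Gram matrices, and \citet{CFS} index these matrices by a lattice as we do. Counting the nonzero entries in each term of the series lets us skip the entrywise decay estimates of those papers.\footnote{The lattice indexing matters when $d\ge2$. The proof of Theorem 5.1 in the arXiv version of \citet{CC} treats the Gram matrix as having bounded bandwidth in the ordinary sense. In Kronecker order, however, overlapping basis functions can be $K^{1-1/d}$ positions apart.}

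\section{Brief review of the two sieve spaces}\label{s-sieve}

This section records the classical facts behind (S1)--(S3). None of them involves the data. The space $\Lambda^p(\mathcal D)$ consists of the functions with continuous derivatives up to order $\lceil p\rceil-1$ whose derivatives of that order are H\"older continuous with exponent $p-\lceil p\rceil+1$.

\paragraph{B-splines} Consider an $m$-dimensional space of splines of degree $s$ on $[0,1]$. A bounded mesh ratio means that every knot interval has length $\asymp1/m$. The B-splines $b_1,\dots,b_m$ are nonnegative and sum to one, and $b_k$ vanishes outside the knot intervals numbered $k-s,\dots,k$. They satisfy $\int(\sum_kc_kb_k)^2\asymp\|c\|^2/m$ uniformly in $c\in\mathbb R^m$ \citep[Chapter 5]{DL}. This is (S1) and (S2) for $d=1$.

\paragraph{Wavelets} At resolution $J$, the space of \citet{CDV} has an orthonormal basis of $m=2^J$ scaling functions $\varphi_{J,k}$. These are rescaled translates of finitely many bounded, compactly supported functions. Hence, for a fixed $C$, we have $|\varphi_{J,k}|\le C\sqrt m$, and $\varphi_{J,k}(x)=0$ when $|x-k/m|>C/m$. Taking $b_k=\varphi_{J,k}/(C\sqrt m)$ gives (S1) and (S2) for $d=1$. Regularity $s$ means that the wavelet has at least $s$ vanishing moments, in which case the space contains all polynomials of degree less than $s$.

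\paragraph{Tensor products} For general $d$, put $b_k(x)=\prod_{l=1}^db_{k_l}(x_l)$. Property (S1) is inherited from the factors. So is (S2), because $K\int bb'$ is the Kronecker product of the univariate matrices.

Property (S3) is the standard approximation bound for $h_0\in\Lambda^p(\mathcal D)$ and $s>p$, which \citet{CC} also take as known. For splines, see \citet[Chapter 12]{Schumaker}. For wavelets, the orthogonal projection onto the sieve under Lebesgue measure fixes polynomials of degree less than $s$, and its kernel is $O(m^d)$ and vanishes when $\|x-y\|_{\ell^\infty}>2C/m$. Subtracting from $h_0$ its Taylor polynomial at $x$ shows that the projection error at $x$ is $O(m^{-p})=O(K^{-p/d})$, uniformly in $x$.

\section{Proofs}\label{s-proofs}

\subsection{Proof for Section \ref{s-main}}

\begin{proof}[Proof of Theorem \ref{t-main}]
Let $r=(n/\log n)^{-p/(2p+d)}$ be the target rate. Then
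\begin{equation}\label{e-r}
K\asymp r^{-d/p},\qquad nr^{2+d/p}=\log n,\qquad nr^2/K\asymp\log n .
\end{equation}
Define
\[
G=\frac KnB'B,\qquad W=\max_k\sum_{i=1}^n|b_k(X_i)|,\qquad S=\max_k\Big|\sum_{i=1}^nb_k(X_i)\epsilon_i\Big| .
\]

\textbf{Control of the regressors.} Let $\mathcal H$ consist of the functions $b_jb_k$ and $|b_k|$, and let $\Delta=K\max_{f\in\mathcal H}|P_nf-Pf|$. There are at most $2K^2$ such functions. By (S1) and Assumption \ref{a-x}, each has $|f|\le1$ and $Pf^2\le P|f|\lesssim1/K$. Fix $t\in(0,1]$ and apply Lemma \ref{l-mix} with $q=\lceil t^2/r^2\rceil$. As $n\to\infty$,
\[
E[\Delta]\le\frac{Kq\log(4K^2)}{tn}+tK\max_{f\in\mathcal H}Pf^2+4K\beta(q)\le Ct+o(1),
\]
with $C$ independent of $t$. Here the first term is bounded using $q\sim t^2/r^2$ and (\ref{e-r}), and the last is $o(Kr^{d/p})=o(1)$ by (\ref{e-mix}). Since $t$ is arbitrary, $E[\Delta]\to0$.

By (S2) and Assumption \ref{a-x}, the eigenvalues of $E[G]$ lie between two positive constants. The symmetric matrix $G-E[G]$ has at most $(2L+1)^d$ nonzero entries in each row, so
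\[
\|G-E[G]\|\le\|G-E[G]\|_{\ell^\infty}\le(2L+1)^d\Delta=o_p(1).
\]
Thus, wpa1, $G$ satisfies the hypotheses of Lemma \ref{l-inv} with fixed $a$ and $A$. Also $W\le n\max_kP|b_k|+n\Delta/K$. Therefore
\begin{equation}\label{e-design}
\|G^{-1}\|_{\ell^\infty}\lesssim1\ \text{ wpa1},\qquad E[W]\lesssim n/K .
\end{equation}

\textbf{Control of the errors.} Consider the $2K$ sequences $u_i=\pm r\,b_k(X_i)\epsilon_i$, which are adapted to $\{\mathcal F_i\}$. Since $|b_k|\le1$ and $X_i$ is $\mathcal F_{i-1}$-measurable, Assumption \ref{a-e}(i)(ii) gives
\[
u_i\le u_i1\{u_i\le1\}+|r\epsilon_i|^{2+d/p},\qquad E[u_i+u_i^2|\mathcal F_{i-1}]\le\sigma^2r^2|b_k(X_i)| .
\]
The largest of the $2K$ sums $\sum_iu_i$ equals $rS$. So Lemma \ref{l-max} yields
\[
rE[S]\le\log(2K)+\sigma^2r^2E[W]+nr^{2+d/p}\sup_iE[|\epsilon_i|^{2+d/p}] .
\]
By (\ref{e-r}), (\ref{e-design}) and Assumption \ref{a-e}(iii), each term on the right is $\lesssim\log n\asymp nr^2/K$. Hence
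\begin{equation}\label{e-noise}
E[S]\lesssim rn/K .
\end{equation}

\textbf{The normal equations.} By (S3) and (\ref{e-r}), $h_0=b'c+\rho$ with $\|\rho\|_\infty\lesssim r$. When $G$ is invertible,
\[
\widehat h(x)-h_0(x)=b(x)'G^{-1}\frac Kn\sum_{i=1}^nb(X_i)\big(\epsilon_i+\rho(X_i)\big)-\rho(x).
\]
Observations with $X_i\notin\mathcal D$ contribute nothing to the sum, and $\sum_k|b_k(x)|\le(2L+1)^d$ by (S1). It follows that, wpa1,
\[
\|\widehat h-h_0\|_\infty\le(2L+1)^d\,\|G^{-1}\|_{\ell^\infty}\frac Kn\big(S+W\|\rho\|_\infty\big)+\|\rho\|_\infty .
\]
This is $O_p(r)$ by (\ref{e-design}), (\ref{e-noise}) and Markov's inequality.
\end{proof}

\subsection{Proofs for Section \ref{s-max}}

\begin{proof}[Proof of Lemma \ref{l-max}]
Inequality (\ref{e-key}) is trivial for $u>1$. For $u\le1$ it holds because $e^u-1-u$ is at most $u^2/2$ on $(-\infty,0]$ and at most $(e-2)u^2$ on $[0,1]$.

Put $v_{ik}=E[u_{ik}+u_{ik}^2|\mathcal G_{i-1}]$, $z_{ik}=u_{ik}1\{u_{ik}\le1\}-v_{ik}$ and $Z_k=\sum_iz_{ik}$. By (\ref{e-key}),
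\[
E[e^{z_{ik}}|\mathcal G_{i-1}]\le(1+v_{ik})e^{-v_{ik}}\le1 ,
\]
so $E[e^{Z_k}]\le1$ by iterated expectations. Jensen's inequality gives $E[\max_kZ_k]\le\log\sum_kE[e^{Z_k}]\le\log N$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l-mix}]
Let $f$ range over $\mathcal H\cup(-\mathcal H)$, which removes the absolute value. With $g_f=f+tf^2$, write
\[
f(X_i)-Pf=\underbrace{f(X_i)-E[g_f(X_i)|\mathcal A_{i-q}]}_{D_i(f)}+\underbrace{E[g_f(X_i)|\mathcal A_{i-q}]-Pg_f}_{R_i(f)}+tPf^2 .
\]

Split $\{1,\dots,n\}$ into at most $q$ progressions $j,j+q,j+2q,\dots$. On each of them, apply Lemma \ref{l-max} with the filtration $\mathcal A_{j-q},\mathcal A_j,\mathcal A_{j+q},\dots$ and the variables $tf(X_i)\le1$. The summands in that lemma are then $tD_i(f)$. Adding the resulting bounds gives $E[\max_f\sum_{i=1}^nD_i(f)]\le q\log(2N)/t$.

For fixed $i$, let $F$ be an $\mathcal A_{i-q}$-measurable maximizer of $R_i(f)$. Then $E[R_i(F)]$ is the integral of $(f,x)\mapsto g_f(x)$ against the joint law of $(F,X_i)$ minus the product of its marginals. Since $|g_f|\le2$, we get $E[\max_fR_i(f)]\le4\beta(q)$.

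Now average the displayed identity over $i$, maximize over $f$ and take expectations.
\end{proof}

\subsection{Proof for Section \ref{s-stable}}

\begin{proof}[Proof of Lemma \ref{l-inv}]
Let $T=I-G/A$. Then $\|T\|\le1-a/A$ and $G^{-1}=A^{-1}\sum_{l\ge0}T^l$. We have $(T^l)_{jk}=0$ when $\|j-k\|_{\ell^\infty}>Ll$, so a row of $T^l$ has at most $(2Ll+1)^d$ nonzero entries. Its Euclidean norm is at most $\|T\|^l$. By the Cauchy--Schwarz inequality, $\|T^l\|_{\ell^\infty}\le(2Ll+1)^{d/2}(1-a/A)^l$. Summing over $l$ proves the lemma.
\end{proof}

\end{document}
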